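# Square-Root Regret Against the Exact Safe Optimum in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In safe Gaussian process (GP) bandit optimization, a learner maximizes an unknown reward while every action must satisfy an unknown constraint. Amani, Alizadeh and Thrampoulidis (2020) bound the regret against the best action that is safe with margin $\epsilon$. Their bound exceeds that of GP-UCB by a term of order $1/(\lambda_-\epsilon^2)$, where $\lambda_-$ measures how informative the safe seed set is. We reduce the expected size of this term to $\lambda_-^{-1}\min\{\epsilon^{-2},\gamma/\epsilon\}$, where $\gamma$ is the information gain. We then remove the margin and obtain expected regret $\tilde O(\sqrt{\gamma T/\lambda_-})$ against the exact safe optimum. The decision set is an arbitrary finite set, and no convexity, monotonicity or Lipschitz condition is imposed. A lower bound shows that the dependence on $T$, $\epsilon$, $\gamma$ and $\lambda_-$ is optimal up to logarithmic factors for large $T$.

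## 1 Introduction

Gaussian processes are a standard model for sequential optimization with expensive, noisy evaluations. Without constraints, GP-UCB has regret at most $\sqrt{C_1T\beta\gamma_f}$ with high probability [18]. Here $\beta$ is a logarithmic confidence parameter, $\gamma_f$ is the information gain of the reward $f$, and $C_1=8/\log(1+\sigma^{-2})$ for noise variance $\sigma^2$. In safety-critical applications each action must also satisfy an unknown constraint $g(x)\ge h$, and initially only a seed set is known to do so.

Amani, Alizadeh and Thrampoulidis [3] proposed SGP-UCB for this problem. It samples the seeds for $T'$ rounds and then runs GP-UCB on the actions it can certify as safe. Their main theorems give

$$
R_T\le \sqrt{C_1T\beta\gamma_f}+\tilde O\Big(\frac{1}{\lambda_-\epsilon^2}\Big) \tag{1}
$$

against the best action with $g(x)\ge h+\epsilon$. The number $\lambda_-$ is the smallest eigenvalue of the second-moment matrix of the seed features. Even if the margin costs only $O(\epsilon)$ reward per round, (1) yields no better than $T^{2/3}$ against the exact safe optimum.

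This paper attains the rate $\sqrt T$ in the same model. Under the prior, a good action near the safety boundary can usually be predicted from actions that are slightly safer and almost as good. Our algorithm, Relay-UCB, therefore uses the seeds only to get a coarse estimate of $g$. It refines that estimate with actions whose regret shrinks as the accuracy improves. For priors that are nondegenerate in the sense of Section 1.1, we prove the following.

- The expected regret added to the GP-UCB term is, up to logarithms, at most
$$
\min\Big\{\frac{1}{\lambda_-\epsilon^2},\ \frac{\gamma}{\lambda_-\epsilon},\ \sqrt{\frac{\gamma T}{\lambda_-}},\ \frac{T^{2/3}}{\lambda_-^{1/3}}\Big\} \tag{2}
$$
for every $\epsilon\in[0,1]$, including $\epsilon=0$. Here $\gamma$ is the sum of the information gains of $f$ and $g$ (Theorem 2 and Corollary 1).
- No safe policy improves on (2) in general, beyond logarithmic factors (Theorem 4).
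- At a fixed confidence level, and for finite-dimensional constraints, the added regret against the exact optimum is $\tilde O(\sqrt{T/\lambda_-})$, with no factor $\gamma$ (Theorem 3).

**Notation.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $a_+=a\vee0$. The symbol $\tilde O$ hides constants depending on $\sigma$ and powers of $\log(NT/(\delta\epsilon))$, with $\epsilon$ omitted in bounds for the exact optimum. A *design in $S$* is a finite multiset of actions from $S$.

### 1.1 Problem Statement

The decision set $\mathcal D_0$ has $N\ge2$ elements. In round $t\le T$ the learner picks $x_t\in\mathcal D_0$ and observes $f(x_t)$ and $g(x_t)$, each with independent $\mathcal N(0,\sigma^2)$ noise. The threshold $h$ is known. A fixed nonempty seed set $\mathcal D^w\subseteq\mathcal D_0$ may be played at any time. A policy is *$\delta$-safe* if, with probability at least $1-\delta$, every action it plays outside $\mathcal D^w$ satisfies $g(x_t)\ge h$.

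**Goal.** For $\epsilon\ge0$ let

$$
f^*_\epsilon=\max\{f(x):g(x)\ge h+\epsilon\},\qquad R^\epsilon_T=\sum_{t=1}^T\big(f^*_\epsilon-f(x_t)\big)_+,
$$

with $f^*_\epsilon=\min f$ if no action qualifies. The quantity $R_T^\epsilon$ dominates the regret in [3], and $R^0_T$ is the regret against the exact safe optimum.

**Regularity Assumptions.** The functions $f\sim GP(0,k_f)$ and $g\sim GP(0,k_g)$ are independent, with $k_f(x,x),k_g(x,x)\le1$. As in [3], probabilities include the draw of $f$ and $g$.

For a design $X$, let $\sigma_{f,X}(x)$ and $\sigma_{g,X}(x)$ be the posterior standard deviations after one observation at each element of $X$. They do not depend on the observed values, and they can only decrease when $X$ grows. The information gain of $X$ is $\mathcal I(X)=\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_X)$, where $\mathbf K_X$ is the kernel matrix. Let $\gamma_f$ and $\gamma_g$ be its maxima over $|X|\le T$ for the two kernels, each raised to $1$ if smaller. Put $\gamma=\gamma_f+\gamma_g$.

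Let $n(k)$ be the size of a smallest design $X$ in $\mathcal D^w$ with $\max_x\sigma_{g,X}(x)\le2^{-k}$. Set $n(k)=T$ if no such design has size below $T$. Define

$$
\Lambda=1\vee\max_{k\ge0}4^{-k}n(k),\qquad \tau(x)=\sqrt{k_g(x,x)},\qquad \kappa=1\wedge\big(|h|\vee\min_x\tau(x)\big).
$$

Always $\Lambda\le T$, and under the hypotheses of [3] we will see that $\Lambda=\tilde O(1/\lambda_-)$. We call the prior nondegenerate when $\kappa$ is a positive constant. A normalized stationary kernel has $\kappa=1$ at every threshold, and every kernel has $\kappa\ge1\wedge|h|$.

### 1.2 Related work

The closest work is [3], whose model and second phase we keep. SafeOpt and its successors [19, 20, 21] expand an arbitrary seed set and find a near-optimal action among those reachable with a positive margin. They do not bound cumulative regret against the exact optimum.

Known bounds of order $\sqrt T$ against that optimum rely on geometric structure. Losalka and Scarlett [12] assume that $g$ is monotone in one continuous coordinate, with known bounds on the growth of $f$ and $g$. For linear models, [2] gives $T^{2/3}$ in the worst case. The later $\sqrt T$ bounds [13, 15, 8] move an uncertain action toward a known safe one, using convexity, star-convexity or a constraint that holds in expectation. None of these devices is available on a general finite set. To our knowledge, no $\sqrt T$ bound against the exact optimum was known there.

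Several ideas in our proofs come from elsewhere. Lemma 2 extends, up to a logarithm, Nazarov's anti-concentration inequality for Gaussian maxima [14, 6]; see [10] for order statistics. Its proof rotates between two independent Gaussian vectors, as Kane [9] does for polynomial threshold functions. The counting in Lemma 3 is in the spirit of the determinant argument of [1] and the eluder dimension [16]. Sampling one set of actions to learn about another is transductive design [7]. Theorem 3 uses an enlarged exploration bonus as in [15], together with a Gaussian analogue of the "loser gap" of Beier and Vöcking [5]. Gaps normalized by one minus a correlation also appear in spacing tests for Gaussian processes [4].

## 2 The Relay-UCB Algorithm

The inputs are $T$, $\delta\in(0,1)$ and $\epsilon\in(0,1]$. Put $\beta=2\log(2NT/\delta)$ and $B=2\sqrt\beta$. Let $\mu_{f,t-1}$ and $\sigma_{f,t-1}$ be the posterior mean and standard deviation before round $t$, and set

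$$
\ell_{f,t}=\mu_{f,t-1}-\sqrt\beta\,\sigma_{f,t-1},\qquad u_{f,t}=\mu_{f,t-1}+\sqrt\beta\,\sigma_{f,t-1}.
$$

Define $\ell_{g,t}$ and $u_{g,t}$ likewise. The width of each interval is $B$ times the standard deviation.

**Theorem 1 (Confidence intervals, [18]).** *Under any policy, the event $\mathcal E$ that $f(x)\in[\ell_{f,t}(x),u_{f,t}(x)]$ and $g(x)\in[\ell_{g,t}(x),u_{g,t}(x)]$ for all $x$ and all $t\le T$ has probability at least $1-\delta$.*

Indeed, each of the $2NT$ intervals fails with probability at most $e^{-\beta/2}$. Taking $t=1$ shows that $|f|\le B/2$ on $\mathcal E$. An action is *certified* from the first round $t$ in which $\ell_{g,t}(x)\ge h$. The algorithm plays only seeds and certified actions, so it is $\delta$-safe.

### 2.1 First Phase: Certification phase

Set

$$
m=\lceil\log_2(B/\epsilon)\rceil,\quad \rho=\lceil20\log N\rceil+1,\quad \nu=\lceil8(1+\sigma^2)\gamma_g\rceil,\quad b_k=2\rho\nu4^k,\quad a_j=B2^{-j}.
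$$

A design $X$ is *$(i,j)$-accurate on $H$* if $\sigma_{f,X}\le2^{-j}$ and $\sigma_{g,X}\le2^{-i-j}$ everywhere on $H$.

The first phase consists of trials. Trial $i$ learns $g$ to accuracy $2^{-i}$ from the seeds. It then repeatedly halves the uncertainty on the actions that may still be optimal, using only certified actions of high reward. If this is impossible, the trial aborts and the next trial begins. Confidence bounds always use all data so far, and the run stops after round $T$.

> **Algorithm 1: Relay-UCB**
>
> **First phase.** For $i=m\wedge\lceil\log_2\gamma\rceil,\dots,m$:
>
> 1. Play the seed design that defines $n(i)$. If $n(i)=T$, play seeds until the run ends. Set $A_0=\mathcal D_0$.
> 2. For $j=0,\dots,m-i-1$:
>    - (a) Let $A'=\{x\in A_j:u_g(x)\ge h\}$. If $A'$ is empty, go to the second phase. Otherwise let $U=\max_{A'}u_f$.
>    - (b) If no certified $y$ has $\ell_f(y)\ge U-3a_j$, abort the trial.
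>    - (c) If $b_{i+j+1}\ge T$, go to the second phase.
>    - (d) Let $A_{j+1}=\{x\in A':u_f(x)\ge U-8a_j\}$ and $P=\{y\text{ certified}:\ell_f(y)\ge U-11a_j\}$. Play a design in $P$ of size at most $b_{i+j+1}$ that is $(i,j+1)$-accurate on $A_{j+1}$. If none exists, abort the trial.
> 3. Go to the second phase.
>
> **Second phase.** In each remaining round, play a maximizer of $u_{f,t}$ over the seeds and the certified actions.

Trial $m$ has an empty inner loop, so it never aborts.

### 2.2 Second Phase: Exploration-Exploitation phase

This is the UCB rule of [3]. If $y$ is certified when the phase begins, then on $\mathcal E$ every later round satisfies $f(y)-f(x_t)\le B\sigma_{f,t-1}(x_t)$. By Lemmas 5.3 and 5.4 of [18], every sequence of actions satisfies

$$
\sum_{t\le T}B\sigma_{f,t-1}(x_t)\le\sqrt{C_1T\beta\gamma_f}. \tag{3}
$$

The same inequality holds with $g$ in place of $f$.

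## 3 Regret Analysis of Relay-UCB

Split $R_T^\epsilon$ into Term I, incurred in the first phase, and Term II, incurred in the second. We may assume that some action has $g\ge h+\epsilon$, since otherwise $R^\epsilon_T=0$.

**Bounding Term II.** In view of (3), it suffices to show that the first phase certifies a good action. The following lemma is proved in Appendix A.

**Lemma 1.** *On $\mathcal E$, the following hold in every trial $i$.*

1. *At the start of step $j$, the confidence intervals on $A_j$ have width at most $a_j$ for $f$ and at most $2^{-i}a_j$ for $g$. The set $A_j$ contains every $x$ with $g(x)\ge h$ and $f(x)\ge f_0^*-10a_j$. This includes $j=m-i$, the end of the loop.*
2. *In step $j$ we have $U\ge f_0^*$, and every action played has reward at least $f^*_0-11a_j$.*
3. *If the phase ends at line 3, a certified action has reward at least $f_\epsilon^*$. If it ends at line 2(c) of step $j$, a certified action has reward at least $f_0^*-3a_j$.*

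**Bounding Term I.** The main task is to show that trials rarely abort. Consider a relation $S\rhd H$ between subsets of $\mathcal D_0$, read "$S$ covers $H$". It is *monotone* if it is preserved when $S$ grows or $H$ shrinks. It has *at most $K$ breaks* if, in every chain $S_0\subseteq\dots\subseteq S_M$, the relation $S_{l-1}\rhd S_l$ fails for at most $K$ indices $l$.

**Lemma 2 (The interior covers the boundary).** *Let $\rhd$ be a fixed monotone relation with at most $K\ge1$ breaks, and let $w\in(0,1]$. With probability at least*

$$
1-660\,Kw\log(N/w)/\kappa,
$$

*the band $\{|g-h|\le w\}$ is a union of at most $\rho-1$ sets, each covered by $\{g\ge h+w\}$.*

For example, the relation "$H$ is empty or $S$ is not" has one break. In that case the lemma bounds the probability that $\max g$ lies in $[h-w,h+w)$. We apply it to the relation "a small design in $S$ predicts $H$", whose breaks are counted next.

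**Lemma 3.** *Consider either kernel, with information gain $\gamma_\circ\in\{\gamma_f,\gamma_g\}$. Let $s\in(0,1]$, and let $n$ be an integer with $8(1+\sigma^2)\gamma_\circ/s^2\le n<T$. Every chain $S_0\subseteq\dots\subseteq S_M$ admits designs $X_l$ in $S_l$, of size at most $n$, with $\sigma_{X_l}\le s/2$ on $S_l$. Moreover, $\sigma_{X_{l-1}}\le s$ on $S_l$ for all but at most $2\gamma_\circ$ indices $l$.*

**Lemma 4.** *Let $\Gamma=2000\,m\gamma B\log(N/\epsilon)/\kappa$. For each trial index $i$ there is an event $G_i$, depending only on $(f,g)$, such that $\Pr(G_i^c)\le\Gamma2^{-i}$ and trial $i$ does not abort on $G_i\cap\mathcal E$.*

Lemma 2 is proved in Appendix B, and Lemmas 3 and 4 in Appendix C. Together they give the main result, proved in Appendix D.

**Theorem 2 (Regret bound for arbitrary kernels).** *Relay-UCB is $\delta$-safe. There is a random integer $I\le m$, with $\Pr(I>i)\le\Gamma2^{-i}$ for all $i\ge0$, such that on $\mathcal E$*

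$$
R^\epsilon_T\le\sqrt{C_1T\beta\gamma_f}+B\sum_{i=1}^In(i)+176B\rho\nu\,2^{m+I}. \tag{4}
$$

*If $\delta\le1/T$, then*

$$
\mathbb E R^\epsilon_T\le\sqrt{C_1T\beta\gamma_f}+\tilde O\Big(\min\Big\{\frac{\Lambda}{\epsilon^2},\frac{\Lambda\gamma}{\kappa\epsilon}\Big\}\Big). \tag{5}
$$

*If in addition the algorithm is run with $\epsilon=\sqrt{\Lambda\gamma/T}\wedge(\Lambda/T)^{1/3}$, then*

$$
\mathbb E R^0_T\le\sqrt{C_1T\beta\gamma_f}+\tilde O\Big(\frac1\kappa\min\Big\{\sqrt{\Lambda\gamma T},\ \Lambda^{1/3}T^{2/3}\Big\}\Big). \tag{6}
$$

### 3.1 Constraint with finite-dimensional RKHS

The next lemma, proved in Appendix E, relates $\Lambda$ to the eigenvalue condition of [3]. It allows an approximation error $\epsilon_0$, which is zero for a finite-dimensional kernel.

**Lemma 5.** *Let $\varphi:\mathcal D_0\to\mathbb R^{d_g}$ satisfy $|\varphi(x)^T\varphi(y)-k_g(x,y)|\le\epsilon_0\le1\wedge(\sigma^2/T)$ for all $x,y$. Suppose that*

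$$
\lambda_-=\lambda_{\min}\Big(\frac1{|\mathcal D^w|}\sum_{x\in\mathcal D^w}\varphi(x)\varphi(x)^T\Big)>0.
$$

*Then $\Lambda\le19(\sigma^2+\log(2d_g))/\lambda_-$.*

Since $\lambda_->0$ forces $d_g\le N$, and since $R_T^\epsilon\le R_T^0$, Theorem 2 has the following consequence.

**Corollary 1.** *Under the hypotheses of Lemma 5, the bounds (5) and (6) hold with $1/\lambda_-$ in place of $\Lambda$. In particular,*

$$
\mathbb E R_T^0=\tilde O\big(\kappa^{-1}\sqrt{\gamma T/\lambda_-}\big).
$$

*For constant $\kappa$, the better of the two tunings attains (2).*

At a fixed confidence level, a simpler rule removes the factor $\gamma$. It samples the seeds and then runs UCB with an additional bonus for uncertainty in $g$. Appendix F specifies the rule and proves the following bound.

**Theorem 3 (Fixed confidence).** *Assume the hypotheses of Lemma 5 with $\epsilon_0=0$, and let $\tau_0=\min_x\tau(x)>0$. For every $\eta\in(0,1)$ there is a $\delta$-safe policy such that, with probability at least $1-\delta-\eta$,*

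$$
R^0_T\le\sqrt{C_1T\beta\gamma_f}+\tilde O\Big(\frac1{\eta\tau_0}\sqrt{\frac T{\lambda_-}}\Big).
$$

### 3.2 Constraint with infinite-dimensional RKHS

Theorem 3 of [3] treats stationary kernels through approximate features with error $\epsilon_0\le\epsilon^2\sigma^2/(32T^3\beta_T)$. Corollary 1 covers this case with the larger tolerance $1\wedge(\sigma^2/T)$, and it does not need stationarity.

The bound (4) needs no features at all. With probability at least $1-\eta$ we have $I\le\lceil\log_2(\Gamma/\eta)\rceil$. The seeds then only have to determine $g$ to accuracy $\eta/(2\Gamma)$, which depends on $\epsilon$ only through logarithms. Thus (4) remains informative even when no amount of seed data could resolve a margin of $\epsilon$.

### 3.3 A matching lower bound

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $K\ge8$ be a power of two, let $Q\ge16\log K$ be an integer, and let $\alpha\in(0,1]$. There is an instance with a linear kernel $k_g$ in which*

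- *$\kappa=1$, $N\le2K+1$ and $\lambda_-\ge\alpha^2/(2Q)$;*
- *all seeds satisfy the constraint with probability at least $1-Ke^{-1/(2\alpha^2)}$.*

*On this instance, for all $T\ge8Q$, $\epsilon\in[0,1/2]$ and $\delta\le c/(T\log K)$, every $\delta$-safe policy has*

$$
\mathbb E R_T^\epsilon\ge\frac{c\,(1\wedge\sigma^2)}{\log^3K}\min\Big\{\frac Q{\epsilon^2},\ \frac{QK}\epsilon,\ \sqrt{QKT},\ Q^{1/3}T^{2/3}\Big\}.
$$

The proof is in Appendix G. Take $\alpha^{-2}=2\log(K/\delta)$, so that the seeds are safe with probability at least $1-\delta$. Then $1/\lambda_-=\tilde O(Q)$ and $\gamma\le2+N\log(1+T/\sigma^2)=\tilde O(K)$. Hence the lower bound matches (2) in all four regimes. In particular, $\sqrt{\gamma T/\lambda_-}$ is the optimal worst-case order of the total expected regret against the exact optimum once $T\gtrsim\gamma^3/\lambda_-$.

## 4 Comparison to existing algorithms

Setting $I=m$ in (4) recovers (1) up to logarithms, with no condition on $\kappa$. The bound (5) is smaller when $\epsilon\ll\kappa/\gamma$, and (6) has no counterpart in [3]. The gain comes from adapting to the realized constraint. SGP-UCB always pays for accuracy $\epsilon$ on the seeds, whereas Relay-UCB does so with probability $\tilde O(\gamma\epsilon/\kappa)$.

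The results of [8, 12, 13] hold for each fixed pair $(f,g)$ with the required geometry. Ours need no such geometry, but they use the prior to make an unfavourable position of the boundary unlikely. SafeOpt-type methods accept any seed set and compete with what is reachable from it. Like [3], we compete with the global optimum and need informative seeds.

The fact that the seeds are safe is itself information about $g$, and there are two ways to account for it.

- One may condition the prior on this event, of probability $p$, and run the algorithm with $p\delta$ in place of $\delta$. Because $R_T^\epsilon\ge0$, the bounds in expectation hold after division by $p$.
- One may let the seed set be any set of at most $k$ actions, chosen with knowledge of $(f,g)$ and subject to a given bound on $\Lambda$. The events $G_i$ do not involve the seeds. A union bound for $\mathcal E$ over the at most $N^k$ choices therefore gives Theorem 2 with $\delta N^{-k}$ in place of $\delta$.

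## 5 Discussion and future work

We have determined, up to logarithms, the worst-case expected cost of safety in the model of [3] for nondegenerate priors, with or without a margin. The policy of Theorem 3 has the same per-round cost as SGP-UCB. In contrast, line 2(d) of Relay-UCB is a finite search over designs, and we have not analyzed an efficient relaxation. The optimal dependence on $\kappa$ is open, as is the case of correlated $f$ and $g$. It would also be useful to combine our first phase with multi-step expansion from a single seed.

## A Proof of Lemma 1

The width bounds in part 1 follow from the seed design when $j=0$, and from the design played in step $j-1$ otherwise.

We prove the inclusion by induction. It is trivial for $A_0=\mathcal D_0$. If it holds for $A_j$, then an optimal safe action lies in $A'$. So $A'$ is nonempty and $U\ge f_0^*$, which gives part 2 by the definition of $P$. If line 2(b) is passed, its witness $y$ is safe, and hence

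$$
f_0^*\ge f(y)\ge U-3a_j\ge f_0^*-3a_j. \tag{7}
$$

Let $x$ be safe with $f(x)\ge f_0^*-10a_{j+1}=f_0^*-5a_j$. Then $x\in A'$, and (7) gives $u_f(x)\ge U-8a_j$. Thus $x\in A_{j+1}$.

In part 3, the claim about line 2(c) is (7). Suppose that the phase ends at line 3, and let $x$ attain $f_\epsilon^*$. If $x\in A_{m-i}$, its interval for $g$ has width at most $B2^{-m}\le\epsilon$, so $x$ is certified. Otherwise $m-i\ge1$ and $f^*_\epsilon<f_0^*-10a_{m-i}$. The witness of the last step then has reward at least $f_0^*-6a_{m-i}>f^*_\epsilon$, by (7). ∎

## B Proof of Lemma 2

Call a function $\phi$ on $\mathcal D_0$ *bad* if its band $\{|\phi-h|\le w\}$ has a nonempty subset $H(\phi)$ such that $\{\phi\ge h+w\}$ covers no subset of $H(\phi)$ of size at least $|H(\phi)|/20$. Choose $H(\phi)$ to be the first such subset in a fixed order.

If $\phi$ is not bad, we can repeatedly remove from the band a covered set containing at least one twentieth of what remains. Since $N(19/20)^{\rho-1}<1$, at most $\rho-1$ removals exhaust the band. It therefore suffices to bound $p=\Pr(g\text{ is bad})$.

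Put

$$
W=\sqrt{2\log(N/w)}>1,\qquad \vartheta=\frac{4Ww}{\kappa},\qquad M=\Big\lfloor\frac{\kappa}{16W^2w}\Big\rfloor.
$$

If $M=0$ the claim is vacuous. Assume $M\ge1$, so that $w\le\kappa/2$. Note that $2M\vartheta\le1/(2W)$.

**Rotation.** Let $g'$ be an independent copy of $g$, and define

$$
g_t=g\cos t+g'\sin t,\qquad \dot g_t=-g\sin t+g'\cos t.
$$

For each real $t$, the functions $g_t$ and $\dot g_t$ are independent copies of $g$. Let $\mathcal W$ be the event that $g(x)^2+g'(x)^2\le W^2\tau(x)^2$ for all $x$. Then $\Pr(\mathcal W^c)\le Ne^{-W^2/2}=w$. On $\mathcal W$ we have $|g_t(x)|=|\ddot g_t(x)|\le W\tau(x)$ for all $t$ and $x$.

**An increasing chain.** Define

$$
F=\Big\{x:\dot g_t(x)\ge\frac{\kappa}{4W}\text{ for all }t\in[0,2M\vartheta]\Big\},\qquad S_l=\{x\in F:g_{2l\vartheta}(x)\ge h\}.
$$

For $x\in F$, the value $g_t(x)$ increases by at least $w$ over each subinterval of length $\vartheta$. Hence $S_0\subseteq\dots\subseteq S_M$. With $t_l=(2l-1)\vartheta$, we also have

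$$
S_{l-1}\subseteq\{g_{t_l}\ge h+w\},\qquad F\cap\{g_{t_l}\ge h-w\}\subseteq S_l. \tag{8}
$$

**Bad times produce breaks.** For $1\le l\le M$, let $E_l$ be the event that $g_{t_l}$ is bad and that

$$
H_l=\{x\in H(g_{t_l}):\dot g_{t_l}(x)\ge\tau(x)\}
$$

contains at least one twentieth of $H(g_{t_l})$. Given a bad $g_{t_l}$, the fraction $|H_l|/|H(g_{t_l})|$ lies in $[0,1]$ and has mean at least $\Pr(\mathcal N(0,1)\ge1)>0.15$. It is therefore at least $0.05$ with probability at least $0.1$. Thus $\Pr(E_l)\ge p/10$.

Suppose that $E_l\cap\mathcal W$ occurs, and let $x\in H_l$. By the definition of $\kappa$, either $\tau(x)\ge\kappa$ or $|h|\ge\kappa$. In the second case $W\tau(x)\ge|g_{t_l}(x)|\ge|h|-w\ge\kappa/2$. So $\tau(x)\ge\kappa/(2W)$ in both cases. For every $t\in[0,2M\vartheta]$,

$$
\dot g_t(x)\ge\tau(x)-\frac{W\tau(x)}{2W}=\frac{\tau(x)}2\ge\frac\kappa{4W}.
$$

Hence $x\in F$, and (8) gives $H_l\subseteq S_l$. If $S_{l-1}\rhd S_l$ held, monotonicity and (8) would give $\{g_{t_l}\ge h+w\}\rhd H_l$. This contradicts the choice of $H(g_{t_l})$, so $l$ is a break.

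At most $K$ of the events $E_l$ can therefore occur on $\mathcal W$. Taking expectations gives $Mp/10\le K+Mw$. Since $M\ge\kappa/(32W^2w)$,

$$
p\le\frac{320KW^2w}{\kappa}+10w\le\frac{660\,Kw\log(N/w)}{\kappa}.\qquad∎
$$

## C Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Start with the empty design $X$. For $l=0,\dots,M$, keep adding an action $y\in S_l$ with $\sigma_X(y)>s/2$ while one exists, and call the result $X_l$. Each addition raises $\mathcal I(X)$ by

$$
\tfrac12\log\big(1+\sigma^{-2}\sigma_X^2(y)\big)>\frac1{2(1+4\sigma^2/s^2)}\ge\frac{\gamma_\circ}{n},
$$

where we used $\log(1+z)\ge z/(1+z)$. Because $n+1\le T$, an $(n+1)$-th addition would contradict the definition of $\gamma_\circ$. So $|X_M|\le n$.

Suppose that $\sigma_{X_{l-1}}(x)>s$ for some $x\in S_l$. The difference $\mathcal I(X_l)-\mathcal I(X_{l-1})$ is the conditional mutual information between the new observations and the whole function. It is at least the conditional mutual information between those observations and the value at $x$, which equals

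$$
\log\frac{\sigma_{X_{l-1}}(x)}{\sigma_{X_l}(x)}\ge\log2.
$$

This can happen at most $\gamma_\circ/\log2\le2\gamma_\circ$ times. ∎

**Proof of Lemma 4.** Let $G_m$ be the sure event. Now fix a trial $i<m$, so that $\gamma_f\le2^i$, and a step $j<m-i$. Put $w=2^{-i}a_j$, and note that $w>\epsilon$.

Write $S\rhd H$ if $H$ is empty, or if $S$ is nonempty and contains a design of size at most $2\nu4^{i+j+1}$ that is $(i,j+1)$-accurate on $H$. When $b_{i+j+1}\ge T$, drop the requirement that such a design exist. This relation is monotone.

When $b_{i+j+1}<T$, apply Lemma 3 with $n=\nu4^{i+j+1}$, once to $k_f$ with $s=2^{-j-1}$ and once to $k_g$ with $s=2^{-i-j-1}$, and join the two designs. At most one index in a chain has $S_{l-1}=\emptyset\ne S_l$. So in all cases $\rhd$ has at most $2\gamma+1\le3\gamma$ breaks, and $S\rhd S$ for every $S$.

Condition on $f$, which is independent of $g$. For each of the $2^j$ levels $v=-B/2+la_j$ with $0\le l<2^j$, consider the relation

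$$
S\rhd_vH\iff(S\cap\{f\ge v\})\rhd(H\cap\{f\ge v\}).
$$

It is monotone and has at most $3\gamma$ breaks. Let $G_i$ be the event that the conclusion of Lemma 2 holds for all these relations, over all $j<m-i$. Then

$$
\Pr(G_i^c)\le\sum_{j<m-i}2^j\cdot660\cdot3\gamma\cdot B2^{-i-j}\,\frac{\log(N/\epsilon)}{\kappa}\le\Gamma2^{-i}.
$$

If some $w$ exceeds $1$, the corresponding summand exceeds $1$ and the bound is trivial.

Work on $G_i\cap\mathcal E$. For real $r$, set

$$
H_r=\{g\ge h-w,\ f\ge r\},\qquad S_r=\{g\ge h+w,\ f\ge r-a_j\}.
$$

Suppose that $H_r$ is nonempty. Since $|f|\le B/2$, some level $v\ge r-a_j$ satisfies $\{f\ge r\}\subseteq\{f\ge v\}$. The set $\{g\ge h-w\}$ is the union of the band and $\{g\ge h+w\}$, and the latter covers itself. So $H_r$ is a union of at most $\rho$ sets covered by $S_r$. Joining the corresponding designs proves the following.

> $(*)$ If $H_r$ is nonempty, so is $S_r$. If moreover $b_{i+j+1}<T$, then $S_r$ contains a design of size at most $b_{i+j+1}$ that is $(i,j+1)$-accurate on $H_r$.

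Now consider step $j$, and let $r\ge U-9a_j$. By Lemma 1, $S_r\subseteq A_j$. Hence every $y\in S_r$ is certified and has $\ell_f(y)\ge r-2a_j$.

The action attaining $U$ lies in $H_{U-a_j}$, so $(*)$ provides a witness for line 2(b). Also $A_{j+1}\subseteq H_{U-9a_j}$ and $S_{U-9a_j}\subseteq P$, so $(*)$ provides the design for line 2(d). The trial does not abort. ∎

## D Proof of Theorem 2

Safety was shown in Section 2. Let $I$ be the smallest trial index for which $G_I$ holds. Lemma 4 gives $\Pr(I>i)\le\Gamma2^{-i}$ for trial indices $i$. For smaller $i$ we have $2^i<\gamma\le\Gamma$, and the bound is trivial. On $\mathcal E$, no trial after trial $I$ is run.

**Proof of (4).** Each seed play costs at most $B$. By Lemma 1, step $j$ of trial $i$ costs at most $11a_jb_{i+j+1}$. If that step exits at line 2(c), it plays nothing. We then charge it the additional loss $3a_jT\le3a_jb_{i+j+1}$ of the second phase. The total charge of trial $i$ is at most

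$$
Bn(i)+\sum_{j<m-i}11B2^{-j}\cdot2\rho\nu4^{i+j+1}\le Bn(i)+88B\rho\nu2^{m+i}.
$$

By Lemma 1 and (3), the remaining regret is at most $\sqrt{C_1T\beta\gamma_f}$. Summing over $i\le I$ gives (4).

**Proof of (5).** We first show that $\nu=\tilde O(\Lambda)$. Let $k\ge0$ be minimal with $\Lambda4^{k+1}\ge T$. For $1\le l\le k$ we have $n(l)\le\Lambda4^l<T$, so the seed design of accuracy $2^{-l}$ exists. Observe these $k$ designs in order, followed by any design $X$ with $|X|\le T$. An observation at a point of posterior variance $z$ adds at most $z/(2\sigma^2)$ to the information gain. Therefore, for the kernel $k_g$,

$$
\mathcal I(X)\le\frac1{2\sigma^2}\Big(\sum_{l=1}^k\Lambda4^l\,4^{-(l-1)}+T4^{-k}\Big)\le\frac{2\Lambda(1+\log_4T)}{\sigma^2}.
$$

So $\gamma_g$ and $\nu$ are $\tilde O(\Lambda)$.

Next, $\sum_{i\le I}n(i)\le2\Lambda4^I\le2\Lambda2^{m+I}$ and $2^m\le2B/\epsilon$. The last two terms of (4) are therefore at most $\tilde O(\Lambda/\epsilon)\cdot2^I$. Moreover,

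$$
\mathbb E2^I=1+\sum_{i=0}^{m-1}2^i\Pr(I>i)\le\min\{2B/\epsilon,\ 1+m\Gamma\}.
$$

Outside $\mathcal E$ we use $R_T^\epsilon\le2T\max|f|\le TB+2T\sum_x(|f(x)|-\sqrt\beta)_+$. Each summand has mean at most $e^{-\beta/2}=\delta/(2NT)$. So $\mathcal E^c$ contributes at most $TB\delta+\delta\le2B$ to the expectation. This proves (5).

**Proof of (6).** We have $R^0_T\le R_T^\epsilon+T(f_0^*-f_\epsilon^*)$. Condition on $f$, and fix $v\in(\min f,\max f]$. If $f^*_\epsilon<v\le f_0^*$, then $\{f\ge v\}$ meets the band of half-width $\epsilon$ but does not meet $\{g\ge h+\epsilon\}$.

The relation "$H$ misses $\{f\ge v\}$ or $S$ meets it" is monotone with one break. By Lemma 2, the event above has probability at most $660\epsilon\log(N/\epsilon)/\kappa$. Integrating over $v$, and using $\mathbb E[\max f-\min f]\le2\sqrt{2\log N}\le B$, gives

$$
\mathbb E[f^*_0-f^*_\epsilon]\le660B\epsilon\log(N/\epsilon)/\kappa.
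$$

For the stated $\epsilon$, either $\Lambda\gamma/\epsilon=T\epsilon$ or $\Lambda/\epsilon^2=T\epsilon$. The last term of (5) is then $\tilde O(T\epsilon/\kappa)$, and (6) follows. ∎

## E Proof of Lemma 5

We use the matrix Chernoff inequality [17]. Consider $n$ i.i.d. positive semidefinite $d_g\times d_g$ matrices of norm at most $L$, whose mean has smallest eigenvalue $\lambda$. Their sum has smallest eigenvalue at most $n\lambda/2$ with probability at most $d_ge^{-n\lambda/(8L)}$.

Here $\|\varphi(x)\|_2^2\le2$, and in particular $\lambda_-\le2$. So for every $n\ge16\log(2d_g)/\lambda_-$ there is a seed design $x_1,\dots,x_n$ with

$$
\sum_{l=1}^n\varphi(x_l)\varphi(x_l)^T\succeq\frac{n\lambda_-}2\,\mathbf I. \tag{9}
$$

Fix $k$ and take $n=\lceil16(\sigma^24^k+\log(2d_g))/\lambda_-\rceil$. We claim that $n(k)\le n$. This is trivial if $n\ge T$, so assume $n<T$.

By (9), every $x$ has a representation $\varphi(x)=\sum_lc_l\varphi(x_l)$ with $\|c\|_2^2\le4/(n\lambda_-)$, and hence $\|c\|_1\le2/\sqrt{\lambda_-}$. Estimate $g(x)$ by the same linear combination of the observations. The mean squared error is at most

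$$
\sigma^2\|c\|_2^2+\epsilon_0(1+\|c\|_1)^2\le\frac{4\sigma^2}{n\lambda_-}+\frac{12\epsilon_0}{\lambda_-}\le\frac{16\sigma^2}{n\lambda_-}\le4^{-k}.
$$

The posterior variance is no larger, which proves the claim. Finally, $1\le3\log(2d_g)/\lambda_-$, so $1\vee4^{-k}n\le19(\sigma^2+\log(2d_g))/\lambda_-$. ∎

## F Proof of Theorem 3

Write $g(x)=\theta^T\varphi(x)$ with $\theta\sim\mathcal N(0,\mathbf I)$. Let $Z(x)=(g(x)-h)/\tau(x)$, and let $r(x,y)$ be the prior correlation of $g(x)$ and $g(y)$. Order the actions by decreasing reward, breaking ties in a fixed way, and write $x\succ y$ if $x$ comes first. Let $y_c$ be the first action with $Z\ge c$, if there is one.

**Lemma 6.** *Fix $f$ with $|f|\le B/2$, a real number $c$, and $s\in(0,1]$. With probability at least $1-2sB$ over $g$, either $\max Z<c-s$, or $y_c$ exists and*

$$
Z(x)\le c-s\big(1-r(x,y_c)\big)-\frac sB\big(f(x)-f(y_c)\big)\qquad\text{for all }x\succ y_c. \tag{10}
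$$

*Proof.* Let $p_x=s(3/2+f(x)/B)\in[s,2s]$. The sets

$$
E_y=\{\theta:Z(y)\ge c-p_y,\ \ Z(x)<c-p_x\text{ for all }x\succ y\},
$$

together with $E_\emptyset=\{\theta:Z(x)<c-p_x\text{ for all }x\}$, partition $\mathbb R^{d_g}$. On $E_\emptyset$ we have $\max Z<c-s$.

Let $E'_y$ be the translate of $E_y$ by $p_y\varphi(y)/\tau(y)$. On $E'_y$ we have $Z(y)\ge c$ and, for all $x\succ y$,

$$
Z(x)<c-p_x+p_yr(x,y)=c-(p_x-p_y)-p_y\big(1-r(x,y)\big)\le c.
$$

So on $E_y'$ we have $y_c=y$, and (10) holds. In particular, the sets $E'_y$ and $E_\emptyset$ are pairwise disjoint. By the formula for a shifted Gaussian density,

$$
\Pr(E_y')=\mathbb E\big[\mathbf 1_{E_y}e^{-p_yg(y)/\tau(y)-p_y^2/2}\big]\ge\mathbb E\big[\mathbf 1_{E_y}\big(1-2s\max|g/\tau|-2s^2\big)\big].
$$

Summing over $y$ and adding $\Pr(E_\emptyset)$ gives at least $1-2s\sqrt{2\log(2N)}-2s^2\ge1-2sB$. ∎

**The policy.** Set

$$
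J=\log_2\Big(2+\frac{\sqrt T}\sigma\Big),\qquad s=\frac\eta{2BJ},\qquad n=\Big\lceil\frac{4B\sigma}s\sqrt{\frac T{\lambda_-}}\ \vee\ \frac{16\log(2d_g)}{\lambda_-}\Big\rceil.
$$

First play a seed design of size $n$ that satisfies (9). Afterwards maximize $u_{f,t}+(4B/s)\,\omega_t$ over the seeds and certified actions, where $\omega_t(x)=B\sigma_{g,t-1}(x)/\tau(x)$. This policy is $\delta$-safe.

**Analysis.** Put $\zeta=2B\sigma/\sqrt{n\lambda_-}$. The choice of $n$ gives $4T\zeta^2/s^2\le n$. If $n\ge T/4$, then $R_T^0\le BT\le4B(n\wedge T)$ on $\mathcal E$. Assume now that $n<T/4$, so that $\zeta<s/4$.

For $t>n$, the posterior covariance of $\theta$ is at most $2\sigma^2\mathbf I/(n\lambda_-)$ by (9). The triangle inequality for standard deviations then gives

$$
\omega_t(x)\le\zeta,\qquad \omega_t(x)\le\omega_t(y)+\zeta\sqrt{1-r(x,y)}. \tag{11}
$$

On $\mathcal E$, every action with $Z(x)\ge\omega_t(x)$ is certified.

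Consider the thresholds $c_0,2c_0,4c_0,\dots$, where $c_0=4\zeta^2/s$, stopping at the first one that is at least $\zeta$. All of them are below $s$. Their number is at most $\log_2(s/\zeta)\le J$, since $\lambda_-\le1$ and $n<T$. So with probability at least $1-\delta-\eta$, both $\mathcal E$ and the conclusion of Lemma 6 at every threshold hold. We work on this event.

If no action is safe, the regret is zero. Otherwise $\max Z\ge0$, so (10) holds at every threshold $c$. Applying it to the optimal safe action gives

$$
f_0^*-f(y_c)\le Bc/s. \tag{12}
$$

Fix $t>n$, and let $c$ be the smallest threshold for which $y_c$ is certified. It exists, because the largest threshold qualifies by (11).

Suppose that $c>c_0$. Then $y_{c/2}$ is not certified, so $y_{c/2}\succ y_c$ and $\omega_t(y_{c/2})>c/2$. By (10), $1-r(y_{c/2},y_c)\le c/(2s)$. Since $c/2\ge c_0$, (11) gives

$$
\omega_t(y_c)>\frac c2-\zeta\sqrt{\frac c{2s}}\ge\frac c4.
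$$

Whether or not $c>c_0$, it follows from (12) that $f(y_c)+(4B/s)\omega_t(y_c)\ge f_0^*-Bc_0/s$. The selection rule therefore yields

$$
f_0^*-f(x_t)\le B\sigma_{f,t-1}(x_t)+\frac{4B}s\omega_t(x_t)+\frac{4B\zeta^2}{s^2}.
$$

Sum over $t$, apply (3) to both kernels, and add the cost $Bn$ of the seeds. In all cases,

$$
R^0_T\le\sqrt{C_1T\beta\gamma_f}+\frac{4B}{s\tau_0}\sqrt{C_1T\beta\gamma_g}+4B(n\wedge T).
$$

By Appendix D and Lemma 5, $\gamma_g=\tilde O(1/\lambda_-)$. Using $z\wedge T\le\sqrt{zT}$, we also have $n\wedge T=\tilde O(\eta^{-1}\sqrt{T/\lambda_-})$. The theorem follows. ∎

## G Proof of Theorem 4

Below, $c$ denotes positive universal constants that may change from line to line.

**The constraint.** Let $d=K\wedge Q$ and $\mu=2\sqrt{(\log K)/Q}\le1/2$. Choose $v_1,\dots,v_K\in\{\pm d^{-1/2}\}^d$ with $|v_a^Tv_{a'}|\le\mu$ for $a\ne a'$. If $d=K$, take the normalized rows of a Hadamard matrix. If $d=Q<K$, random signs work with positive probability, because each pair fails with probability at most $2e^{-d\mu^2/2}=2K^{-2}$.

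The seeds are $\mathbf 0$ and $\alpha\sqrt{d/Q}\,e_l$ for $l\le d$. The decision set consists of the seeds and the vectors $v_a$. Let $g(x)=\theta^Tx$ with $\theta\sim\mathcal N(0,\mathbf I_d)$, and let $h=-1$. Then $\kappa=1$ and $\lambda_-=\alpha^2d/(Q(d+1))\ge\alpha^2/(2Q)$. Each nonzero seed is unsafe with probability at most $e^{-1/(2\alpha^2)}$. Every action $x\ne v_a$ satisfies $|v_a^Tx|\le\mu$.

**The reward.** Let $\xi_0,\dots,\xi_K$ be independent standard normal variables, and define $q$ by $\Pr(\xi_0>q)=1/K$. Then $1\le q^2\le2\log K$. Put $\Delta=q^{-2}$. Set $f(\mathbf 0)=\xi_0$ and $f(v_a)=\xi_a/q$, and let $f=0$ on the other seeds.

Fix $w\in[\epsilon\vee T^{-1},1/2]$, and define the events

$$
F=\{\xi_0\in[1+\Delta,1+2\Delta],\ \ \xi_a\le q\text{ for all }a\ge1\},
$$

$$
V_a^-=\{g(v_a)\in[-1-w,-1)\},\qquad V_a^+=\{g(v_a)\in[-1+w,-1+2w)\}.
$$

Let $F_a$ be $F$ with the condition on $\xi_a$ replaced by $\xi_a\ge q+3/q$. The events $F_a$ are disjoint. For $z\ge1$, the normal tail at $z$ lies between $1/(2z)$ and $1/z$ times the normal density. This gives $\Pr(\xi_a\ge q+3/q)\ge c/K$. Also $\Pr(F)\ge c\Delta$, and $p=\Pr(F\cap V_a^-)\ge cw\Pr(F)$ does not depend on $a$. The assumption on $\delta$ ensures $\delta\le p/4$.

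On $F$, every action other than $\mathbf 0$ incurs regret at least $\Delta$. On $F_a\cap V_a^+$, so does every action other than $v_a$.

**Change of measure.** Let $n=\sigma^2/(16w^2\mu^2)$. Let $\mathcal B$ be the event that more than $n$ plays differ from $\mathbf 0$. Let $\mathcal A_a$ be the event that $\mathcal B$ fails and $v_a$ is never played. Put $\pi_a=\Pr(F\cap V_a^-\cap\mathcal B)$. Playing $v_a$ on $V_a^-$ violates the constraint, so

$$
\Pr(F\cap V_a^-\cap\mathcal A_a)\ge p-\delta-\pi_a\ge3p/4-\pi_a.
$$

Stop the run when the policy selects $v_a$ or its $(\lfloor n\rfloor+1)$-th nonzero action, before that action is observed. The stopped history determines $\mathcal A_a$, and its law given $(f,\theta)$ does not depend on $\xi_a$.

Replacing $\theta$ by $\theta+2wv_a$ changes the means of at most $n$ observations, each by at most $2w\mu$. By the chain rule for relative entropy [11, Lemma 15.1], the two laws of the stopped history have divergence at most $n(2w\mu)^2/(2\sigma^2)=1/8$. By Pinsker's inequality, the conditional probability of $\mathcal A_a$ changes by at most $1/4$.

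This translation maps $V_a^-$ onto $V_a^+$ and does not decrease the prior density there. Integrating over the prior gives

$$
\Pr(F_a\cap V_a^+\cap\mathcal A_a)\ge\frac cK\Big(\Pr(F\cap V_a^-\cap\mathcal A_a)-\frac p4\Big)\ge\frac cK\Big(\frac p2-\pi_a\Big). \tag{13}
$$

**Case 1: $\sum_a\pi_a\le Kp/4$.** The events on the left of (13) are disjoint, and the regret on each is at least $T\Delta$. Summing over $a$ gives $\mathbb E R_T^\epsilon\ge cT\Delta p\ge c\Delta^2Tw$.

**Case 2: $\sum_a\pi_a>Kp/4$.** Let $Y=\sum_a\mathbf 1_{V_a^-}$. Since $\mu\le1/2$, the one- and two-dimensional densities of the variables $g(v_a)$ are at most $1$. Hence $\mathbb EY^2\le Kw+K^2w^2$. The event $F$ is independent of $Y$, so Cauchy–Schwarz gives

$$
\Pr(F\cap\mathcal B)\ge\frac{(\mathbb E[\mathbf 1_{F\cap\mathcal B}Y])^2}{\mathbb E[\mathbf 1_FY^2]}\ge\frac{(Kp/4)^2}{\Pr(F)(Kw+K^2w^2)}\ge c\Delta\,(1\wedge Kw).
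$$

The regret on $F\cap\mathcal B$ is at least $n\Delta$, so $\mathbb E R_T^\epsilon\ge c\Delta^2n\,(1\wedge Kw)$.

**Conclusion.** Since $\Delta\ge1/(2\log K)$ and $n=\sigma^2Q/(64w^2\log K)$, both cases give

$$
\mathbb E R^\epsilon_T\ge\frac{c\,(1\wedge\sigma^2)}{\log^3K}\min\Big\{Tw,\ \frac Q{w^2},\ \frac{QK}w\Big\}.
$$

Let $w^*=\sqrt{QK/T}\wedge(Q/T)^{1/3}$, which lies in $[1/T,1/2]$. At $w=w^*$ the minimum equals $Tw^*=\sqrt{QKT}\wedge Q^{1/3}T^{2/3}$. Choosing $w=\epsilon\vee w^*$ completes the proof. ∎
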